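\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\algbox}[2]{\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf Algorithm -- #1}{\sf #2}\end{minipage}}\medskip}

\begin{document}

\title{Holiday Gatherings in Triangle-Free Graphs\\ or\\ The Log-Star Price of Periodic Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Holiday Gathering Problem of Amir, Kapah, Kopelowitz, Naor and Porat asks for an infinite sequence of independent sets of a graph, in which the wait of each node is bounded by a function of its own degree. Over all graphs, requiring each node to recur with an exact period raises the best such function by a factor of at most two. We show that over triangle-free graphs the factor is unbounded, and we determine its growth.

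First, for every $\varepsilon>0$, every triangle-free graph has a schedule in which each node of degree $d\ge d_0(\varepsilon)$ waits at most $(1+\varepsilon)d/\ln d$ steps, and the other nodes wait $O_\varepsilon(1)$ steps. This contains Molloy's bound on the chromatic number. For each fixed $\varepsilon$ it also turns the local Shearer bound of Martinsson and Steiner, which concerns average frequency, into a bound on every wait.

Second, for nondecreasing $g\ge1$, all triangle-free graphs have periodic schedules with periods $O(g(d)\,d/\log d)$ if and only if $\sum_k 1/g(T(k))$ converges, where $T(k)$ is a tower of $k$ twos. Thus $g(d)=(\log^*d)^{1+\varepsilon}$ is achievable and $g(d)=\log^*d$ is not. The impossibility holds for graphs of arbitrarily large girth.
\end{abstract}

\section{Introduction}

A married couple can attend only one holiday dinner, and parents are {\em happy} only when all their children come. Amir, Kapah, Kopelowitz, Naor and Porat~\cite{AKKNP} made this into a scheduling problem. Families are the nodes of a conflict graph, marriages are its edges, and the happy families of a holiday form an independent set. A family should be happy again soon, where ``soon'' depends only on its own degree. The same model describes radios that may not transmit together with a neighbor. There one prefers a {\em periodic} schedule, in which the turns of a node form an arithmetic progression, so that a radio can store two numbers and sleep between turns.

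It is shown in~\cite{AKKNP} that a node of degree $d$ can be made happy once in every $d+1$ holidays, and that it can be given an exact period of at most $2d$. Because of cliques, neither bound can be improved by more than a constant factor.

\paragraph{Waiting less than the degree.}
Triangle-free graphs of maximum degree $\Delta$ can be colored with $O(\Delta/\log\Delta)$ colors, and they are the example given in~\cite{AKKNP} of graphs for which a good coloring is available. One would hope for a wait of $O(d/\log d)$ at every node of such a graph. However, cycling through the colors makes all nodes wait according to $\Delta$. The color-bound algorithm of~\cite{AKKNP} avoids this, but its guarantee for color $c$ exceeds $c\log c\log\log c$. For $c\approx d/\log d$ that is worse than $d$.

\paragraph{What does a fixed calendar cost?}
Amir et al.\ conjectured that periodic schedules are provably weaker than general ones, and proposed an additive separation of $\omega(1)$ over all graphs. We do not address that additive statement. We show that on triangle-free graphs the two kinds of schedules are separated by an unbounded {\em factor}.

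\subsection{Our Goals}
We look for the best guarantee, as a function of the degree alone, that can be given to all nodes of all triangle-free graphs, with and without periodicity. The guarantee must hold for every wait, and not just on average. It must also hold when nodes of constant degree are adjacent to nodes of enormous degree. Most of the difficulty comes from this last requirement.

\subsection{Our Results and Techniques}
Let $T(0)=1$ and $T(k+1)=2^{T(k)}$. We prove the following.

\begin{enumerate}
\item {\bf Non-periodic schedules} (Theorem~\ref{t:gap}). For every $\varepsilon>0$ there is a $d_0$ such that every triangle-free graph has a schedule in which a node of degree $d\ge d_0$ waits at most $(1+\varepsilon)d/\ln d$ holidays. Nodes of smaller degree get the guarantee for degree $d_0$. The leading constant cannot be below $1/2$, since there are $d$-regular graphs of large girth with independence ratio at most $(2+o(1))(\ln d)/d$~\cite{Bol}.

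\item {\bf Periodic schedules} (Theorem~\ref{t:periodic}). Let $g\ge1$ be nondecreasing. If $\sum_k1/g(T(k))<\infty$, then all triangle-free graphs have periodic schedules with periods $O(g(d)\,d/\log d)$. If the series diverges, this fails even for graphs of any prescribed girth. The lower bound allows arbitrary integers as periods.

\item {\bf The price of periodicity} (Corollary~\ref{c:price}). The best factor $\lambda$ such that all triangle-free graphs of maximum degree at most $\Delta$ admit periods at most $\lambda\,d/\ln d$ is $\Theta(\log^*\Delta)$. Without periodicity the factor is $\Theta(1)$.
\end{enumerate}

Both upper bounds use a local random process that produces one independent set. Repeating it schedules nodes whose degrees lie between $\mathrm{polylog}\,\Delta$ and $\Delta$. The two models differ in how they can combine nodes of very different degrees.

A node of huge degree is rarely happy. In a non-periodic schedule its small neighbors can simply step aside on these occasions, provided that the occasions do not come in bursts. We rule out bursts by first adding edges to the graph, as in Gaussian elimination.

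A periodic node cannot step aside. A single happy holiday of a neighbor denies it an entire residue class. We build graphs in which each of $\Omega(\log^*\Delta)$ degree scales permanently takes a share of the holidays away from all smaller scales. This gives an inequality of Kraft's type, and a prefix-free code on the scales matches it. Prefix-free codes were brought to this problem in~\cite{AKKNP}, where they encode colors. The lower bound there applies to schedules that make one color happy at a time, while ours applies to all periodic schedules.

\subsection{Related Work}
Johansson~\cite{Joh} proved the $O(\Delta/\log\Delta)$ coloring bound for triangle-free graphs, Pettie and Su~\cite{PS} gave a distributed version, and Molloy~\cite{Mol} obtained $(1+o(1))\Delta/\ln\Delta$. Davies, de Joannis de Verclos, Kang and Pirot~\cite{DJKP} let the number of colors available to a node depend on its degree, assuming minimum degree $\mathrm{polylog}\,\Delta$. In our terms, such results bound the time until the {\em first} happy holiday.

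Fractional colorings correspond to the {\em average} frequency of happiness. Martinsson and Steiner~\cite{MS}, proving a conjecture of Kelly and Postle~\cite{KP}, showed that every triangle-free graph has a random independent set containing each node of degree $d$ with probability at least $(1-o(1))(\ln d)/d$. See~\cite{DDMNS} for $K_r$-free graphs. Independent samples from such a distribution leave unbounded waits. The passage from frequencies to waits is studied for general set systems in~\cite{MMNS}, and exact periods for a single resource are studied in~\cite{BNP}.

Several of our tools are borrowed. The weight update and the change of measure in Section~\ref{ss:fire} are due to Martinsson~\cite{Mar}, and the same update appears in the induction of~\cite{MS}. Lemmas~\ref{l:uniform} and~\ref{l:ordered} are versions of the theorems of~\cite{MS} and~\cite{Mar} with a bounded radius of dependence. Brada\v{c}, Fox, Steiner, Sudakov and Zhang~\cite{BFSSZ} sample Martinsson's process repeatedly to color degenerate triangle-free graphs with few nodes, and a related rounding argument appears in~\cite{LL}. Our lower bound follows the pattern of Tutte's recursive construction~\cite{Des} and its large-girth version~\cite{KN}.

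\section{Preliminaries}

Conflict graphs are finite and simple, and $u\sim v$ denotes adjacency. Holidays are indexed by the integers, and intervals consist of integers.

\begin{definition}
A {\em schedule} is a sequence $(I_t)_{t\in\mathbb Z}$ of independent sets. Node $v$ is {\em happy} at $t$ if $v\in I_t$. The {\em gap} of $v$ is the least $\ell$ such that $v$ is happy at least once in every $\ell$ consecutive holidays. The schedule is {\em periodic} if the happy holidays of each node form a single residue class. The modulus of that class is the {\em period} of the node.
\end{definition}

Two residue classes that meet also meet in the positive integers, so allowing negative holidays does not affect the lower bound. Put $\psi(d)=d/\ln d$ for $d\ge3$ and $\psi(d)=\psi(3)$ for $d<3$. This function is nondecreasing. Let $\log^*d$ be the least $k\ge1$ with $T(k)\ge d$.

We use the following standard facts (see~\cite{AS} for the probabilistic method).
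\begin{itemize}
\item {\bf Local Lemma.} If each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ others, and $ep(D+1)\le1$, then with positive probability none occurs.
\item {\bf Chernoff.} Let $X$ be a sum of independent indicators. If $\E X\le\mu$ and $0<\delta\le1$, then $\Pr[X\ge(1+\delta)\mu]\le e^{-\delta^2\mu/3}$. If $\E X\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.
\item {\bf Hoeffding.} A sum of $s$ independent variables with values in $[0,b]$ exceeds its mean by $z$ or more with probability at most $e^{-2z^2/(sb^2)}$.
\item {\bf Kraft.} If positive integers $\ell_i$ satisfy $\sum_i2^{-\ell_i}\le1$, there is a binary prefix-free code with these lengths. Reading the codewords as low-order bits gives pairwise disjoint residue classes with moduli $2^{\ell_i}$.
\end{itemize}

Whenever a lemma has a parameter $\Delta$, we assume that $\Delta$ is sufficiently large in terms of the fixed constants. We then write
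\[
\Lambda=\ln\Delta,\qquad s=\text{the power of two in }[\Lambda^7,2\Lambda^7).
\]

\section{Two Local Procedures}

\subsection{Choosing One Independent Set}\label{ss:fire}

The input is a finite triangle-free graph, a number of rounds $N$, and a {\em rate} $\rho_x(j)\ge0$ for each node $x$ and round $j$.

\algbox{Firing}{
\begin{enumerate}
\item Set $Z_x(0)=1$ for every node $x$.
\item For $j=1$ to $N$:
\begin{enumerate}
\item Each $x$, using its own coins, {\em fires} with probability $1-\exp(-\rho_x(j)Z_x(j-1))$.
\item Let $W_x(j)=\sum_{y\sim x}\rho_y(j)Z_y(j-1)$. If a neighbor of $x$ has just fired, set $Z_x(j)=0$. Otherwise set $Z_x(j)=Z_x(j-1)e^{W_x(j)}$.
\end{enumerate}
\item Output the set $I$ of nodes that fired in a round in which none of their neighbors fired.
\end{enumerate}}

Once a node fires, its neighbors never fire in a later round, so $I$ is independent. Whether $x\in I$ depends only on the input and the coins within distance $N$ of $x$.

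Fix a node $v$ and put $X_j=\sum_{i\le j}W_v(i)$. Let $\Q$ be the law of the modified process in which the neighbors of $v$ never fire and all other rules are unchanged. If $y\sim v$, then no neighbor of $y$ is a neighbor of $v$. Hence under $\Q$, given the past, the probability that no neighbor of $y$ fires in round $j$ is still $e^{-W_y(j)}$. It follows that
\begin{equation}\label{e:mart}
Z_y(j)\text{ is a $\Q$-martingale with mean $1$, for every }y\sim v.
\end{equation}

\begin{lemma}\label{l:fire}
Let $n\le N$ and $\eta,\lambda>0$. Suppose that $\sum_{y\sim v}\rho_y(j)\le\eta^2$ for all $j\le n$, and that $e^\lambda\sum_{j\le n}\rho_v(j)\le\eta$. Then
\[
\Pr[v\in I]\ \ge\ e^{-2\eta}\sum_{j\le n}\rho_v(j)\bigl(\Q[X_{j-1}\le\lambda]-2\eta\bigr).
\]
\end{lemma}

\begin{proof}
Consider a history of $j$ rounds in which no neighbor of $v$ fires. Its true probability is $e^{-X_j}$ times its probability under $\Q$, and along it $Z_v(i)=e^{X_i}$. Note that $X_j$ is determined by the first $j-1$ rounds. Let $A_j$ be the event that $v$ does not fire before round $j$. Splitting according to the first round in which $v$ fires, we get
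\[
\Pr[v\in I]\ge\sum_{j\le n}\E_\Q\Bigl[{\bf 1}_{A_j}\bigl(1-\exp(-\rho_v(j)e^{X_{j-1}})\bigr)e^{-X_j}\Bigr].
\]
Since $1-e^{-z}\ge ze^{-z}$, the expression in brackets is at least $\rho_v(j)e^{-2\eta}$ whenever $A_j$ holds, $X_{j-1}\le\lambda$ and $W_v(j)\le\eta$. The sequence $X_i$ is nondecreasing, so the $\Q$-probability that $X_{j-1}\le\lambda$ while $A_j$ fails is at most $\sum_{i<j}\rho_v(i)e^\lambda\le\eta$. By~\eqref{e:mart} and Markov's inequality, $\Q[W_v(j)>\eta]\le\eta$.
\end{proof}

We use two choices of rates. The {\em uniform rates} have $N=\lceil2\Lambda^3\rceil$ and are the same for all nodes:
\[
\rho_x(j)=\tau_j=t_j-t_{j-1},\qquad\text{where } t_j=\bigl((1+\Lambda^{-2})^j-1\bigr)/\Delta .
\]

\begin{lemma}\label{l:uniform}
Fix $0<\theta<1/2$. With the uniform rates, if $\deg v\le h$ and $\Lambda\le h\le\Delta$, then $\Pr[v\in I]\ge(1-\theta)(\ln h)/h$.
\end{lemma}

\begin{proof}
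Put $\xi=\theta/7$, $\eta=\xi^2$ and $\lambda=(1-\xi)\ln h$. Let $n$ be the first index with $t_n>\lambda/(\xi h)$. Since $t_N\ge1$, we have $n\le N$. For $j\le n$,
\[
h\tau_j=h\Lambda^{-2}(t_{j-1}+1/\Delta)\le\Lambda^{-2}(\Lambda/\xi+1)\le\eta^2.
\]
Consequently $t_n\le2\lambda/(\xi h)$ and $e^\lambda t_n\le2h^{-\xi}(\ln h)/\xi\le\eta$. So Lemma~\ref{l:fire} applies.

By~\eqref{e:mart}, $S_j=\xi h+\sum_{y\sim v}Z_y(j)$ is a positive $\Q$-martingale, with $S_0\le(1+\xi)h$. Put $Y_j=\sum_{i\le j}\tau_iS_{i-1}=X_j+\xi ht_j$, and let $J$ be the first index with $Y_J>\lambda$. Then $J\le n$. Define
\[
\Phi_j=t_j+\frac{\max(\lambda-Y_j,0)}{S_j}.
\]
The value $Y_j$ is known before round $j$, and $1/S$ is convex in $S$. Hence the conditional expectation of $\Phi_j$ given the first $j-1$ rounds is at least $t_j+\max(\lambda-Y_j,0)/S_{j-1}\ge\Phi_{j-1}$. By optional stopping,
\[
\sum_{j\le n}\tau_j\,\Q[X_{j-1}\le\lambda]\ \ge\ \sum_{j\le n}\tau_j\,\Q[J\ge j]\ =\ \E_\Q t_J\ =\ \E_\Q\Phi_J\ \ge\ \Phi_0\ \ge\ \frac{\lambda}{(1+\xi)h}.
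\]
As $2\eta t_n\le4\xi\lambda/h$, Lemma~\ref{l:fire} gives $\Pr[v\in I]\ge e^{-2\xi^2}(1-5\xi)\lambda/h\ge(1-7\xi)(\ln h)/h$.
\end{proof}

For the {\em ordered rates}, the nodes have weights $w_x\ge0$ and are divided into at most $2\Lambda$ ordered classes. The classes take turns, each for $\lfloor\Lambda^2\rfloor$ rounds. Node $x$ has rate $w_x/\lfloor\Lambda^2\rfloor$ during the turn of its class, and rate $0$ otherwise.

\begin{lemma}\label{l:ordered}
Use the ordered rates, and let $F_v$ be the subgraph induced by the class of $v$ and the earlier classes. Suppose the neighbors of $v$ in $F_v$ have total weight at most $\mu$, where $0<\mu\le\Lambda$ and $w_ve^{2\mu}\le1/10$. Then $\Pr[v\in I]\ge w_v/5$. The event $v\in I$ depends only on the coins in the component of $F_v$ that contains $v$.
\end{lemma}

\begin{proof}
Let $n$ be the last round of the turn of $v$. Nodes outside $F_v$ have rate $0$ up to round $n$, and $v$ has rate $0$ afterwards. This gives the last assertion. By~\eqref{e:mart}, $\E_\Q X_n\le\mu$, so $\Q[X_n\le2\mu]\ge1/2$. Lemma~\ref{l:fire} with $\eta=1/10$ and $\lambda=2\mu$ gives $\Pr[v\in I]\ge0.3e^{-0.2}w_v\ge w_v/5$.
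\end{proof}

\subsection{Reducing All Degrees at Once}

The events $x\in I$ may be strongly correlated. To obtain concentration we split the nodes into $s$ groups that work independently.

Let $H$ be a finite graph of maximum degree at most $\Delta$. Each node $x$ has a {\em bound} $h_x\ge\Lambda^{15}$ and at most $\Delta$ {\em test sets}, each consisting of at most $h_x$ neighbors of $x$. An assignment of the nodes to $s$ groups is {\em balanced at $x$} if each test set of $x$ has at most $(1+1/\Lambda)h_x/s$ members in each group.

\begin{lemma}\label{l:reduce}
Suppose that a randomized procedure, given an assignment to groups, {\em serves} some of the nodes, using independent coins at the nodes. Assume that for every $x$:
\begin{enumerate}
\item whether $x$ is served depends only on the groups and coins of nodes within distance $3\Lambda^3$ of $x$, and does not depend on coins outside the group of $x$;
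\item given any assignment balanced at $x$, node $x$ is served with probability at least $p$.
\end{enumerate}
Then for some assignment and some outcome of the coins, every test set of every node $x$ has at most $(1-p+1/\Lambda)h_x$ unserved members.
\end{lemma}

\begin{proof}
Choose the groups independently and uniformly. By Chernoff's bound, the assignment is unbalanced at a given node with probability at most $\Delta se^{-\Lambda^6/6}$. Condition on an assignment that is balanced at $x$ and at all its neighbors. The number of unserved members of a test set of $x$ is then a sum of $s$ independent variables in $[0,2h_x/s]$, with total mean at most $(1-p)h_x$. By Hoeffding's bound it exceeds $(1-p+1/\Lambda)h_x$ with probability at most $e^{-s/(2\Lambda^2)}\le e^{-\Lambda^5/2}$.

So the conclusion fails at $x$ with probability at most $e^{-\Lambda^5/3}$. This event is determined within distance $3\Lambda^3+1$ of $x$. It is therefore mutually independent of all but $\Delta^{6\Lambda^3+3}\le e^{7\Lambda^4}$ others, and the Local Lemma applies.
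\end{proof}

\section{The Non-Periodic Degree-bound Algorithm}

Each node will get a sequence of short, evenly spaced windows, and will choose one happy holiday in each. This is a list coloring problem whose lists are nearly intervals. We solve that problem first, and then deal with nodes of very different degrees.

\subsection{Coloring from Intervals}

\begin{lemma}\label{l:list}
Fix $0<\varepsilon\le1/2$. Let $H$ be a finite or countable triangle-free graph of maximum degree at most $\Delta$. Suppose each node $x$ has a number $h_x\in[\Lambda^{120/\varepsilon},\Delta]$ and a list $L(x)$ such that:
\begin{enumerate}
\item $L(x)$ is an interval with at most $\Lambda$ elements deleted;
\item $(1+\varepsilon)h_x/\ln h_x\le|L(x)|\le\Delta$;
\item each $t\in L(x)$ is in the lists of at most $h_x$ neighbors of $x$.
\end{enumerate}
Then $H$ has a proper coloring from these lists.
\end{lemma}

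\begin{proof}
By compactness we may assume that $H$ is finite. Put $\theta=\varepsilon/10$ and $\alpha=1-\theta$. Let $R$ be least with $\alpha^R\le\Lambda^{-4}$, and let $P=\lceil\Lambda^{13}\rceil$.

We divide the colors according to their residues modulo $P$. A {\em reserve} gets $\lfloor\theta P\rfloor$ residues. For each $0\le r<R$ and each of the $s$ groups $b$, {\em palette} $(r,b)$ gets $\lfloor\theta\alpha^{r+1}P/s\rfloor$ further residues. There are enough residues because $\theta+\sum_{r\ge0}\theta\alpha^{r+1}=1$. Each number rounded here is at least $\theta\Lambda^2/4$, and each residue occurs in $L(x)$ at least $|L(x)|/P-1-\Lambda=(1-o(1))|L(x)|/P$ times. Hence $L(x)$ has at least $\theta|L(x)|/2$ colors in the reserve and at least $\theta\alpha^{r+2}|L(x)|/s$ colors in palette $(r,b)$.

We run stages $r=0,\dots,R-1$ with the following invariant, which holds initially. Before stage $r$, for every uncolored $x$ and every $t\in L(x)$, at most $\alpha^rh_x$ uncolored neighbors of $x$ have $t$ in their lists. These sets of neighbors are the test sets of $x$, and its bound is $\alpha^rh_x$.

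In stage $r$ the uncolored nodes are assigned to groups. For each color $t$ of palette $(r,b)$, run Firing with the uniform rates and fresh coins on the members of group $b$ whose lists contain $t$. A node is served if it is output for some $t$, and it then takes one such color. The coloring stays proper.

If the assignment is balanced at $x$, then in each of these runs $x$ has degree at most $h=(1+1/\Lambda)\alpha^rh_x/s$. Here $\Delta\ge h\ge h_x/\Lambda^{12}\ge h_x^{\alpha}\ge\Lambda$. By Lemma~\ref{l:uniform}, each run outputs $x$ with probability at least $\alpha^{3-r}s(\ln h_x)/h_x$. The sum of these probabilities over the colors available to $x$ is at least
\[
\alpha^5(1+10\theta)\theta\ \ge\ \theta+2\theta^2 .
\]
The runs are independent, so $x$ is unserved with probability at most $e^{-\theta-2\theta^2}\le\alpha-\theta^2\le\alpha-1/\Lambda$. Lemma~\ref{l:reduce} now gives the invariant for $r+1$.

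After the last stage, every uncolored $x$ marks each reserve color in its list independently with probability $1/(2\alpha^Rh_x)$. A mark survives if no uncolored neighbor $y$ with $h_y\ge h_x$ marks the same color. Adjacent nodes cannot have surviving marks on the same color. By the invariant, each reserve color of $x$ receives a surviving mark with probability at least $1/(4\alpha^Rh_x)\ge\Lambda^4/(4h_x)$, independently of the other colors. There are at least $\theta h_x/(2\Lambda)$ such colors, so $x$ has no surviving mark with probability at most $e^{-\theta\Lambda^3/8}$. Each of these events is mutually independent of all but $\Delta^2$ others. The Local Lemma completes the coloring.
\end{proof}

\subsection{Well-Separated Degrees}

Fix an integer $K\ge20$, and put
\[
B=10K,\qquad A=B^K,\qquad c=16KA+2.
\]
Let $D$ be an integer that is sufficiently large in terms of $K$. In this subsection $G$ is a triangle-free graph whose nodes are divided into {\em bands} $1,2,\dots$. Each node $v$ of band $j$ has a number $a_v\in[\delta_j,\Delta_j]$ with $\deg v\le a_v$, where the integers $\delta_j,\Delta_j$ satisfy
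\[
D\le\delta_j\le\Delta_j\le\delta_j^A,\qquad\delta_{j+1}\ge\Delta_j^B.
\]
Put $\Delta_0=1$, and let $q_j$ be the largest power of two not exceeding $\delta_j^{1/K}$. Then
\begin{equation}\label{e:q}
q_j\ge9\Delta_{j-1}^6\qquad\text{and}\qquad q_j\ge\Delta_j^{1/(2KA)}.
\end{equation}

Let $\ell_v$ be the least number of the form $k2^i$, with $K\le k<2K$ and $i\ge0$, that is at least $(1+6/K)a_v/(K\ln a_v)$. This rounding costs a factor of at most $1+1/K$. Node $v$ of band $j$ will choose a phase $\varphi_v\in[0,K)$ and a residue $r_v\in[0,q_j)$. Its {\em windows} are the intervals $[i\ell_v,(i+1)\ell_v)$ with $i\equiv\varphi_v\pmod K$. It is {\em ready} at $t$ if $t$ lies in one of its windows and $t\equiv r_v\pmod{q_j}$. Put $h_v=(1+1/K)a_v/(Kq_j)$.

\algbox{Stepping Aside}{
\begin{enumerate}
\item For $j=1,2,\dots$ and each $w$ in band $j$, join every two current neighbors of $w$ that lie in bands above $j$. Call the resulting graph $G^+$.
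\item Choose phases and residues so that for every band $j$:
\begin{enumerate}
\item at every holiday, each $v$ in band $j$ has at most $h_v$ ready $G$-neighbors in band $j$;
\item for each $w$ in a lower band and each interval of $3\Delta_{j-1}$ holidays, fewer than $c$ of the $G^+$-neighbors of $w$ in band $j$ are ready at some time in that interval.
\end{enumerate}
\item From the top band downwards, declare $v$ in band $j$ {\em awake} at $t$ if it is ready at $t$ and no $G^+$-neighbor in a higher band is awake at any $t'$ with $|t-t'|\le3\Delta_{j-1}$.
\item Make each node happy at one awake holiday in each of its windows, so that $G$-neighbors in the same band are never happy together.
\end{enumerate}}

\begin{lemma}\label{l:bands}
The algorithm can be carried out. It gives a schedule of $G$ in which every $v$ has gap at most $(1+9/K)a_v/\ln a_v$.
\end{lemma}

\begin{proof}
{\em Step 1.} Iteration $j$ adds edges only between nodes above band $j$. So the neighborhood of a node in band $j$ is final before iteration $j$, and its neighbors in higher bands form a clique of $G^+$. We claim that its degree in $G^+$ is at most $\Delta_j^2$. By induction, iteration $i<j$ multiplies that degree by at most $\Delta_i^2$. The final degree is therefore at most $\Delta_j\prod_{i<j}\Delta_i^2\le\Delta_j^{1+2/(B-1)}\le\Delta_j^2$.

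\smallskip
{\em Step 2.} Fix $j$ and choose the phases and residues of band $j$ independently and uniformly. A node is ready at a given holiday with probability $1/(Kq_j)$. The pattern of readiness repeats after $K\,(2K)!\,2^{\lfloor\log_2\Delta_j\rfloor}\le\Delta_j^2$ holidays. By Chernoff's bound, (a) fails at $v$ with probability at most
\[
\Delta_j^2\exp\bigl(-a_v/(3K^3q_j)\bigr)\le\Delta_j^{-4}.
\]
If (b) fails at $w$, then $c$ of its at most $\Delta_{j-1}^2$ neighbors have residues in one cyclic interval of length $3\Delta_{j-1}$ modulo $q_j$. By~\eqref{e:q} this has probability at most
\[
q_j\bigl(3\Delta_{j-1}^3/q_j\bigr)^c\le q_j^{1-c/2}\le\Delta_j^{-4}.
\]
Each of these events involves the choices of at most $\Delta_j$ nodes. Each node of band $j$ is involved in at most $\Delta_j^2$ events, one per $G^+$-neighbor. So the Local Lemma applies.

\smallskip
{\em Step 3.} Adjacent nodes of different bands are never awake together. We claim that in each window $W$ of a node $v$ in band $j$, fewer than $c$ ready holidays fail to be awake.

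The holidays within distance $3\Delta_{j-1}$ of $W$ form an interval $J$ of length at most $3\Delta_j$. Consider the pairs $(u,t)$ in which $u$ is a $G^+$-neighbor of $v$ in a higher band and is awake at $t\in J$. Suppose two such pairs $(u,t)$ and $(u',t')$ come from bands $i<i'$. Then $u$ and $u'$ are adjacent in $G^+$, and $|t-t'|\le3\Delta_j\le3\Delta_{i-1}$. This contradicts $u$ being awake at $t$.

Hence all the pairs come from one band $i$. Since $|J|\le3\Delta_{i-1}<q_i$, no node occurs in two pairs, and by (b) there are fewer than $c$ pairs. Each pair affects $v$ during $6\Delta_{j-1}+1\le q_j$ consecutive holidays, so it removes at most one ready holiday. This proves the claim.

\smallskip
{\em Step 4.} For band $j$, form a graph $H$ whose nodes are the pairs $(v,W)$, with $v$ in the band and $W$ a window of $v$. Join $(v,W)$ to $(u,W')$ if $u\sim v$ in $G$, $r_u=r_v$ and $W\cap W'\ne\emptyset$. Then $H$ is triangle-free and has maximum degree at most $\Delta_j^2$. Give $(v,W)$ the list
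\[
\{n:\ q_jn+r_v\in W\text{ and $v$ is awake at }q_jn+r_v\}.
\]
This is an interval with fewer than $c$ elements deleted. By (a), each of its elements is in the lists of at most $h_v$ neighbors. Its size is at most $\ell_v\le\Delta_j$. Since $h_v\ge a_v^{1-2/K}$, its size is at least
\[
\frac{\ell_v}{q_j}-c\ \ge\ \frac{(1+5/K)a_v}{Kq_j\ln a_v}\ \ge\ \Bigl(1+\frac1K\Bigr)\frac{h_v}{\ln h_v}.
\]
Apply Lemma~\ref{l:list} with $\varepsilon=1/K$ and $\Delta=\Delta_j^2$. The conditions $c\le\Lambda$ and $h_v\ge\Lambda^{120K}$ hold because $D$ is large and $\Delta_j\le\delta_j^A$. If $(v,W)$ gets color $n$, make $v$ happy at $q_jn+r_v$. No two $G$-neighbors are then happy together.

Any $(K+1)\ell_v$ consecutive holidays contain a whole window of $v$. So the gap of $v$ is at most $(1+1/K)^2(1+6/K)a_v/\ln a_v\le(1+9/K)a_v/\ln a_v$.
\end{proof}

\subsection{Arbitrary Degrees}

\begin{theorem}\label{t:gap}
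For every $\varepsilon>0$ there is a $d_0$ such that every triangle-free graph has a schedule in which each node $v$ has gap at most $(1+\varepsilon)d_v/\ln d_v$, where $d_v=\max(\deg v,d_0)$.
\end{theorem}

\begin{proof}
Take $K\ge\max(20,11/\varepsilon)$, with $B$ and $D$ as above. Put $d_0=(K-1)D$ and $a_v=d_v/(K-1)$. The {\em level} of $v$ is the integer $k\ge0$ with $D^{B^k}\le a_v<D^{B^{k+1}}$.

Assign each node to one of $K$ {\em streams} $0,\dots,K-1$, where a node of level $k$ may not use stream $k\bmod K$. As in Lov\'asz's partition argument~\cite{Lov}, choose the assignment that minimizes the number of edges inside streams. Each $v$ has $K-1$ permitted streams, so it has at most $a_v$ neighbors in its own stream.

Stream $i$ omits the levels congruent to $i$ modulo $K$. Take the maximal runs of the remaining levels as its bands. A run $k,\dots,k'$ has $\delta_j=D^{B^k}$ and $\Delta_j=D^{B^{k'+1}}\le\delta_j^A$, and the next run has $\delta_{j+1}=\Delta_j^B$. So Lemma~\ref{l:bands} schedules the subgraph induced by the stream. Run that schedule on the holidays congruent to $i$ modulo $K$. Since $D$ is large, the gap of $v$ is at most
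\[
K\Bigl(1+\frac9K\Bigr)\frac{a_v}{\ln a_v}=\frac{K+9}{K-1}\cdot\frac{d_v}{\ln d_v-\ln(K-1)}\le\Bigl(1+\frac{11}K\Bigr)\frac{d_v}{\ln d_v}.\qedhere
\]
\end{proof}

If the maximum degree is $\Delta\ge d_0$, then any $\lfloor(1+\varepsilon)\Delta/\ln\Delta\rfloor$ consecutive holidays color the graph. This is the chromatic number bound of~\cite{Mol}. A uniformly random holiday from a long interval gives, in the limit, a random independent set containing each $v$ with probability at least $(\ln d_v)/((1+\varepsilon)d_v)$. This is the bound of~\cite{MS}, except that our $\varepsilon$ is fixed in advance.

\section{Periodic Lightweight Degree-bound Schedules}

\begin{theorem}\label{t:periodic}
Let $g:\{0,1,2,\dots\}\to[1,\infty)$ be nondecreasing, and let $S=\sum_{k\ge0}1/g(T(k))$.
\begin{enumerate}
\item If $S=\infty$, then for all $C$ and $\kappa$ there is a graph of girth greater than $\kappa$ in which every periodic schedule gives some node $v$ a period greater than $Cg(\deg v)\psi(\deg v)$.
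\item If $S<\infty$, then there is a $C$ such that every triangle-free graph has a periodic schedule in which every node $v$ has period at most $Cg(\deg v)\psi(\deg v)$.
\end{enumerate}
\end{theorem}

\subsection{Lower Bound}

Fix an integer $\kappa\ge3$. Our graph is built in layers. Each layer consists of copies of a graph with small independent sets, and smaller layers are attached to it along tuples of its nodes. Given a graph and a collection of tuples of nodes, their {\em incidence multigraph} has the nodes on one side and the edges and tuples on the other, with one link for each occurrence of a node in an edge or tuple. The following lemma is a routine random construction and is proved in the Appendix.

\begin{lemma}\label{l:random}
Let $D$ be a power of two, sufficiently large in terms of $\kappa$, and let $n=D^{2\kappa+2}$. Let $p\ge2$ and $f,L\ge1$ be integers with $64fp^2(2L)^p\le D$. Then there are a graph $H$ on $n$ nodes and $f$ families of $p$-tuples of its nodes such that:
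\begin{enumerate}
\item[(i)] every independent set of $H$ has at most $256n(\ln D)/D$ nodes;
\item[(ii)] every node occurs at most $D/2$ times in the edges and tuples altogether;
\item[(iii)] whenever $A_1,\dots,A_p$ are sets of at least $n/(2L)$ nodes each, every family has a tuple in $A_1\times\dots\times A_p$;
\item[(iv)] the incidence multigraph has no cycle of length at most $2\kappa$ (and no parallel links).
\end{enumerate}
\end{lemma}

Let $k_1<\dots<k_m$ be integers, with $k_1$ sufficiently large in terms of $\kappa$ alone, such that
\begin{equation}\label{e:scales}
k_{i+1}\ge k_i+4\quad(i<m),\qquad g(T(k_i))\le k_i^2\quad(i\le m).
\end{equation}
Put $D_i=T(k_i)$. Let $M_0=1$, and let $M_i$ be the least power of two that is at least $g(D_i)\psi(D_i)$. Then $M_{i-1}$ divides $M_i$, and $M_i\le D_i/\sqrt{\ln D_i}$.

An {\em $i$-label} is a pair $(z,B')$, where $z\in[0,M_i)$ is a multiple of $M_{i-1}$ and $B'\subseteq[0,M_{i-1})$. We apply Lemma~\ref{l:random} with $D=D_i$, with one family for each $i$-label, with $L=L_i=M_{i-1}!$, and with $p=p_i$, where $p_1=2$ and $p_i=D_{i-1}^{2\kappa+3}$ for $i>1$. Its hypothesis holds for $i=1$, where the left side is $O(M_1)$. For $i>1$ the left side is at most
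\[
M_i\,2^{D_{i-1}^{2\kappa+6}}\ \le\ M_i\,T(k_{i-1}+2)\ \le\ M_i\sqrt{\ln D_i}\ \le\ D_i .
\]
Call the resulting graph $H_i$, and let $n_i$ be its number of nodes.

For every $B\subseteq[0,M_i)$ we define a graph $\Gamma_i(B)$ with {\em ports}. A port is a loose end attached to a node, and it carries a {\em date} from $B$. It stands for a future neighbor that will deny the node that date. The graph $\Gamma_0(B)$ is empty.

\algbox{Constructing $\Gamma_i(B)$}{
\begin{enumerate}
\item Take a copy of $H_i$. Its nodes form {\em layer} $i$. Give each of them one port for each date in $B$.
\item For each $i$-label $(z,B')$ and each tuple $(x_1,\dots,x_{p_i})$ in its family, add a new copy of $\Gamma_{i-1}(B')$. If the $a$-th port of that copy is at node $y$ and has date $t$, then:
\begin{enumerate}
\item if $z+t\in B$, keep the port and change its date to $z+t$;
\item otherwise, replace the port by the edge $yx_a$.
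\end{enumerate}
\end{enumerate}}

The ports of each $\Gamma_{i-1}(B')$ are numbered in a fixed order, and the tuples are long enough. Indeed, if every $\Gamma_{i-1}(B')$ has at most $p_i$ ports, then by (ii) $\Gamma_i(B)$ has at most $n_iM_i+n_iD_i/2\le D_i^{2\kappa+3}$ ports.

\begin{lemma}\label{l:girth}
The graph $\Gamma_i(B)$ has girth greater than $\kappa$, and its nodes of layer $j$ have degree at most $D_j$.
\end{lemma}

\begin{proof}
When a node of layer $j$ is created, its degree plus its number of ports is at most $D_j/2+M_j\le D_j$. Later steps preserve this sum.

A cycle inside one copy of $\Gamma_{i-1}(B')$ is longer than $\kappa$ by induction. Take any other cycle, contract each copy to the tuple that defines it, and subdivide the edges of $H_i$. Each position of a tuple accounts for at most one edge. So we get a nonempty closed trail in the incidence multigraph, at most twice as long as the cycle. By (iv) the cycle is longer than $\kappa$.
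\end{proof}

Call a periodic schedule of $\Gamma_i(B)$ {\em admissible} if the nodes of each layer $j$ have period at most $M_j$, and no node is happy on the date of one of its ports.

\begin{lemma}\label{l:kraft}
If $\Gamma_i(B)$ has an admissible schedule, then
\[
\frac{|B|}{M_i}+\sum_{j=1}^i\frac1{1024\,g(D_j)}\le1.
\]
\end{lemma}

\begin{proof}
This is trivial for $i=0$, so let $i\ge1$. Each node $x$ of layer $i$ is happy at some holiday $c(x)\in[0,M_i)$, and its ports ensure that $c(x)\notin B$. Call a residue modulo $L_i$ {\em popular} if it is the residue of $c(x)$ for at least $n_i/(2L_i)$ nodes $x$. At least $n_i/2$ nodes have a popular residue. Let $B^+$ be the set of values $c(x)$ of these nodes. Nodes with the same value are independent, so (i) gives
\[
|B^+|\ge\frac{D_i}{512\ln D_i}\ge\frac{M_i}{1024\,g(D_i)}.
\]
The sets $B$ and $B^+$ are disjoint. By averaging, there is a multiple $z\in[0,M_i)$ of $M_{i-1}$ for which $B'=\{t\in[0,M_{i-1}):z+t\in B\cup B^+\}$ satisfies
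\begin{equation}\label{e:density}
\frac{|B'|}{M_{i-1}}\ge\frac{|B|}{M_i}+\frac1{1024\,g(D_i)}.
\end{equation}

If the $a$-th port of $\Gamma_{i-1}(B')$ has a date $t$ with $z+t\in B^+$, let $A_a=\{x:c(x)\equiv z+t\pmod{L_i}\}$. For every other $a\le p_i$, let $A_a$ be all of layer $i$. Each $A_a$ has at least $n_i/(2L_i)$ nodes. By (iii), the family of $(z,B')$ has a tuple with $x_a\in A_a$ for all $a$. Consider the copy of $\Gamma_{i-1}(B')$ attached along this tuple.

Let its $a$-th port be at $y$, with original date $t\in B'$. We claim that $y$ is not happy at $z+t$. If $z+t\in B$, the port was kept and the claim follows from admissibility. Otherwise $z+t\in B^+$, so $y$ is adjacent to $x_a$ and $c(x_a)\equiv z+t\pmod{L_i}$. The period of $y$ is at most $M_{i-1}$, so it divides $L_i$. If $y$ were happy at $z+t$, it would also be happy at $c(x_a)$, together with its neighbor $x_a$. This proves the claim.

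Thus the schedule of this copy, shifted back by $z$ holidays, is admissible for $\Gamma_{i-1}(B')$. The lemma follows from~\eqref{e:density} and the induction hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:periodic}, part 1]
We may assume $C\ge1$ and absorb $C$ into $g$. The indices $k$ with $g(T(k))>k^2$ contribute a finite amount to $S$. So the series still diverges over the remaining indices in some residue class modulo $4$. We can therefore choose $k_1,\dots,k_m$ satisfying~\eqref{e:scales}, with $k_1$ large and $\sum_j1/g(D_j)>1024$.

By Lemma~\ref{l:girth}, $\Gamma_m(\emptyset)$ has girth greater than $\kappa$, and any schedule of it with periods at most $g(\deg v)\psi(\deg v)$ is admissible. By Lemma~\ref{l:kraft} there is no admissible schedule.
\end{proof}

\subsection{Upper Bound -- One Scale}

Let $\Delta$ be a large power of two. Let $G$ be a triangle-free graph in which each node $v$ has a power of two $d_v\in[\Lambda^{20},\Delta]$ with $\deg v\le d_v$. Call a neighbor $u$ of $v$ {\em senior} if $d_u\ge d_v$. Let $R$ be least with $4^R\ge\Lambda$. As in the degree-bound algorithm of~\cite{AKKNP}, all periods are powers of two and larger degrees choose first.

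\algbox{Periodic Scheduling of One Scale}{
\begin{enumerate}
\item For $r=0$ to $R-1$, among the nodes not yet served:
\begin{enumerate}
\item Put $h_v=d_v/4^r$, and let $m_v$ be the least power of two that is at least $100h_v/\ln d_v$.
\item Assign the nodes to groups $b\in[0,s)$. The {\em options} of a node $v$ in group $b$ are the $m_v/s$ residue classes modulo $m_v$ contained in $b+s\mathbb Z$. Each has weight $10s/m_v$.
\item Join an option of $u$ to an option of $v$ if $u\sim v$ and the two residue classes meet. Run Firing on this graph with the ordered rates, with one class for each value of $d_v$, in decreasing order.
\item If some option $U$ of $v$ is output, then $v$ is served. It takes one such $U$ and is happy at the holidays $2^{r+2}n+2^{r+1}$ with $n\in U$.
\end{enumerate}
\item Go over the unserved nodes in nonincreasing order of $d_v$. Node $v$ takes a residue class $U$ modulo $2d_v/4^R$ disjoint from those taken by its neighbors in this step. It is happy at the holidays $2n+1$ with $n\in U$.
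\end{enumerate}}

\begin{lemma}\label{l:scale}
For suitable groups and coins, the algorithm gives a periodic schedule of $G$ in which every $v$ has period at most $800\,\psi(d_v)$.
\end{lemma}

\begin{proof}
We maintain that after $r$ stages each unserved $v$ has at most $d_v/4^r$ unserved senior neighbors. In stage $r$ these neighbors form the only test set of $v$, with bound $h_v\ge d_v/\Lambda\ge\Lambda^{19}$. Note that $s$ divides $m_v$, and that $m_v$ divides $m_u$ whenever $d_u\ge d_v$. The graph of options is triangle-free, since a triangle in it would project to a triangle of $G$.

Suppose the assignment is balanced at $v$, and fix an option $U$ of $v$. Options from other groups do not meet $U$. A senior neighbor $u$ in the same group has $m_u/m_v$ options that meet $U$, and their total weight is $10s/m_v$. So the neighbors of $U$ in its own and earlier classes weigh at most
\[
\frac{2h_v}{s}\cdot\frac{10s}{m_v}\le\frac{\ln d_v}5=:\mu .
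\]
Moreover $(10s/m_v)e^{2\mu}\le\Lambda^9d_v^{-3/5}\le1/10$. By Lemma~\ref{l:ordered}, $U$ is output with probability at least $2s/m_v$.

Every option of a node $u$ with $d_u\ge d_v$ lies inside a single residue class modulo $m_v$, and two adjacent such options lie inside the same one. Thus distinct options of $v$ are in distinct components of the subgraph in Lemma~\ref{l:ordered}, and they are output independently. So $v$ is unserved with probability at most $(1-2s/m_v)^{m_v/s}\le e^{-2}$. Firing runs for at most $2\Lambda^3$ rounds, and $e^{-2}+1/\Lambda\le1/4$. Hence Lemma~\ref{l:reduce} preserves the invariant.

In the final step, at most $d_v/4^R$ neighbors choose before $v$. Their moduli are multiples of the modulus of $v$, so each excludes one residue, and a residue remains.

Different stages use disjoint sets of even holidays, and the final step uses the odd ones. Within a stage, the chosen options are independent, so adjacent nodes get disjoint residue classes. A node served in stage $r$ has period $2^{r+2}m_v\le800\cdot2^{-r}\psi(d_v)$. Any other node has period $4d_v/4^R\le4\psi(d_v)$.
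\end{proof}

\subsection{Upper Bound -- A Prefix-Free Code for the Scales}

\begin{proof}[Proof of Theorem~\ref{t:periodic}, part 2]
Let $k_0$ be a large absolute constant. The nodes of degree at most $T(k_0)$ form the {\em bottom block}. For each $k\ge k_0$ form two more blocks, from the nodes with
\[
T(k)<\deg v\le T(k)^{20}\qquad\text{and}\qquad T(k)^{20}<\deg v\le T(k+1).
\]
Lemma~\ref{l:scale} applies to the subgraph induced by either block, with $\Delta$ the upper end of its range and $d_v$ the degree rounded up to a power of two. The bottom block can cycle through the colors of a $(T(k_0)+1)$-coloring. So each block on its own has a periodic schedule with periods at most $C_0\psi(\deg v)$, for an absolute constant $C_0$.

Give the bottom block the length $1$, and give both blocks of index $k$ the length $\lceil\log_2(4Sg(T(k)))\rceil$. These lengths satisfy Kraft's inequality. We obtain disjoint residue classes of holidays, one per block, and we run the schedule of each block on its own class. Periods in the bottom block are doubled. In a block of index $k$ they are multiplied by at most $8Sg(T(k))\le8Sg(\deg v)$.
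\end{proof}

\begin{corollary}\label{c:price}
On triangle-free graphs, periods $O(\psi(d)(\log^*d)^{1+\varepsilon})$ can be guaranteed for every $\varepsilon>0$, and periods $O(\psi(d)\log^*d)$ cannot. Moreover, let $\lambda(\Delta)$ be the infimum of all $\lambda$ such that every triangle-free graph of maximum degree at most $\Delta$ has a periodic schedule with periods at most $\lambda\psi(\deg v)$. Then $\lambda(\Delta)=\Theta(\log^*\Delta)$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{t:periodic}, as $\log^*T(k)=k$ for $k\ge1$. For the upper bound on $\lambda(\Delta)$, at most $2\log^*\Delta+1$ of the blocks above are nonempty, and we interleave their schedules in round-robin order. For the lower bound, let $\Delta$ be large, put $K=\log^*\Delta-1$, and let $g$ be the constant $K/10^4$. Take as $k_1,\dots,k_m$ the multiples of $4$ between $K/2$ and $K$. Then~\eqref{e:scales} holds and $m\ge K/8-1>1024g$. By Lemmas~\ref{l:girth} and~\ref{l:kraft}, $\Gamma_m(\emptyset)$ has maximum degree at most $T(K)<\Delta$ and has no schedule with periods at most $g\,\psi(\deg v)$.
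\end{proof}

\section{Open Problems}

We have proved that the schedules exist, and have not analyzed the cost of finding them. It would be good to compute them by a fast distributed algorithm with short messages, and to maintain them as edges are inserted and deleted.

In Theorem~\ref{t:gap} the schedule depends on $\varepsilon$. Is there one function $(1+o(1))d/\ln d$ that bounds the gaps at all degrees simultaneously? Our proof does not give this, because the number $c$ of holidays that a small node may lose from a window grows as $\varepsilon$ shrinks.

Finally, the lower bound holds at every girth, so it applies to $F$-free graphs for every fixed graph $F$ that contains a cycle. We do not know whether the same convergence criterion is also sufficient for $K_4$-free graphs.

\appendix
\section{Details of the Random Construction}

\begin{proof}[Proof of Lemma~\ref{l:random}]
We use Erd\H{o}s's deletion method. Sample $nD/16$ ordered pairs of nodes, and sample $8p(2L)^pn$ tuples for each family. All entries are independent and uniform. By the hypothesis there are at most $nD/4$ entries in total. Each of the following four statements holds with probability tending to $1$ as $D\to\infty$, uniformly in $p,f,L$.

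\begin{itemize}
\item {\em Every node occurs at most $D/2$ times.} By Chernoff's bound this fails with probability at most $ne^{-D/12}$.

\item {\em Every set of $a=\lceil256n(\ln D)/D\rceil$ nodes contains more than $n/D$ sampled pairs.} The expected number is $Da^2/(16n)\ge16a\ln D$, so a given set fails with probability at most $D^{-2a}$. There are at most $(en/a)^a\le D^a$ sets.

\item {\em For all sets $A_1,\dots,A_p$ as in (iii), every family has more than $4pn$ samples in their product.} The expected number is at least $8pn$, so this fails with probability at most $f2^{pn}e^{-pn}$, where $f\le n$.

\item {\em The incidence multigraph has fewer than $n/D$ cycles of length at most $2\kappa$.} A cycle of length $2\ell$ is specified by $\ell$ distinct samples, with an ordered pair of distinct positions in each. There are at most $(pnD/4)^\ell\le(nD^2)^\ell$ such choices. The required $\ell$ equalities between entries hold with probability $n^{-\ell}$. So the expected number of short cycles is at most $2D^{2\kappa}$, while $n/D=D^{2\kappa+1}$. Now apply Markov's inequality.
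\end{itemize}

Fix an outcome with all four properties, and delete one sample from each cycle of length at most $2\kappa$. Fewer than $n/D$ samples are deleted. The remaining pairs include no loops or repeated edges, since these would give cycles of length $2$ or $4$. Let them be the edges of $H$. Every set of $a$ nodes still contains an edge, and every product in (iii) still meets every family. Hence (i)--(iv) hold.
\end{proof}

\end{document}
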